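\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{hypothesis}{Induction Hypothesis (H)}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{A Short Convergence Proof for Masked Pretraining\\ of Vision Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

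\begin{document}
\maketitle

\begin{abstract}
Masked autoencoders (MAE) pretrain a vision transformer by asking it to fill in hidden patches. Huang, Wen, Chi and Liang showed, for one softmax layer and images made of global and local areas, that gradient descent minimizes this objective and makes each masked patch attend to its own area. Their proof distinguishes three regimes and follows them through eight stages with ten induction hypotheses. We give a self-contained proof with \textbf{one induction hypothesis} that covers all regimes and the whole of training. The masked patches fix the order of magnitude of the softmax weight outside the correct area, and this reduces training to a scalar recursion. The proof needs no condition on the information gap, permits polynomially large step sizes, and also yields the one-phase and two-phase dynamics. We make explicit the dependence on the number of clusters, the latent variables and the step size, and show by counterexamples that the original statement needs qualification on each of these points.
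\end{abstract}

\section{Introduction}

Masked reconstruction \cite{he} is a standard way to pretrain vision transformers (ViTs) \cite{vit} without labels. It leaves a recognizable trace in the attention maps: queries at different locations look at different regions, whereas after contrastive training they tend to look at the same region \cite{park}.

Huang, Wen, Chi and Liang \cite{hwcl} explained this in a model where an image consists of one large \emph{global} area and many small \emph{local} areas. Their main convergence theorem \cite[Theorem 4.1]{hwcl} says that gradient descent (GD) brings the loss of a one-layer softmax ViT close to its minimum, and that each masked patch then attends almost entirely to the visible patches of its own area. The proof tracks which gradient is largest at each moment. This depends on the type of the area and on the sign of a parameter called the \emph{information gap}, and it changes during training, so the estimates have to be established again in every stage. We ask:
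\begin{quote}
\emph{Can convergence be proved without finding out which gradient dominates, or when?}
\end{quote}

\paragraph{Contributions.} We show that it can.
\begin{enumerate}
\item We prove the convergence theorem (Theorem~\ref{thm:main}) in the model of \cite{hwcl}, with discrete GD, random latents, and all position and feature correlations trained. The proof is Appendices~\ref{app:pre}--\ref{app:main}. Its only external ingredient is Hoeffding's inequality. It holds for every information gap, including the values near zero that \cite{hwcl} excludes.
\item We deduce the training phases of \cite[Theorem 4.2]{hwcl} afterwards, from the same estimates (Theorem~\ref{thm:dyn}).
\item We identify three points at which the most literal reading of the original statement is false (Proposition~\ref{prop:counter}). Section~\ref{sec:compare} compares the two statements.
\end{enumerate}
The theorem of \cite{hwcl} on contrastive learning concerns a different architecture and loss, and we do not treat it.

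\paragraph{Notation.} The number of patches $P$ is sufficiently large throughout. Positive constants $c,C$ depend only on the fixed model parameters: $L,U,\gamma$ and the constants in Assumption~\ref{ass:size}. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. We set $[K]=\{1,\dots,K\}$.

\section{Problem Setup}

We recall the model of \cite{hwcl}.

\subsection{Data distribution}

\begin{definition}[Images]
Let $\cP$ be a set of $P$ patches. There are $K=O(\polylog P)$ clusters, and cluster $k$ comes with a partition of $\cP$ into \emph{areas} $\cP_{k,1},\cP_{k,2},\dots$ An image $X=(X_q)_{q\in\cP}$ is drawn by choosing $k\in[K]$ uniformly and setting $X_q=z_m v_{k,m}$ for $q\in\cP_{k,m}$. The features $v_{k,m}\in\R^d$ are orthonormal. The latents $z_m=z_m(X)$ have an arbitrary joint law with values in $[L,U]$, where $0<L<U$ are constants.
\end{definition}

\begin{assumption}[Global and local areas]\label{ass:size}
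The sizes $C_{k,m}=|\cP_{k,m}|$ satisfy $C_{k,1}=\Theta(P^{\kappa_c})$ and $C_{k,m}=\Theta(P^{\kappa_s})$ for $m>1$, where $\kappa_c\in[0.5005,1]$ and $\kappa_s\in[0.001,0.5]$. Area $1$ is called global and the others local.
\end{assumption}

\subsection{Masked reconstruction with transformers}

\paragraph{Masking.} Fix $\gamma\in(0,1)$. The mask $\cM$ is a uniformly random set of $\gamma P$ patches, independent of $X$. The masked image is $\bar X_q=\mathbf 1\{q\notin\cM\}X_q$.

\paragraph{Architecture.} The positional encodings $e_q\in\R^d$ are orthonormal and orthogonal to all features. Given $Q\in\R^{d\times d}$, the output at patch $p$ is
\[
F_p=\sum_{q\in\cP}s_q\bar X_q,\qquad
s_q=\frac{e^{\ell_q}}{\sum_{q'\in\cP}e^{\ell_{q'}}},\qquad
\ell_q=(\bar X_p+e_p)^\top Q(\bar X_q+e_q).
\]

\paragraph{Objective and training.} The loss is $\cL=\sum_{p\in\cP}\cL_p$, where
\[
\cL_p(Q)=\tfrac12\,\E\big[\mathbf 1\{p\in\cM\}\,\|F_p-X_p\|^2\big],\qquad \cL_p^\star=\inf_Q\cL_p(Q)\ge0.
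\]
GD starts from $Q^{(0)}=0$ and iterates $Q^{(t+1)}=Q^{(t)}-\eta\nabla\cL(Q^{(t)})$.

\section{Warmup: Attention Patterns of a Single Patch}\label{sec:warm}

A masked patch $p$ has query $e_p$, so $\cL_p$ depends only on $Q^\top e_p$. Since the $e_p$ are orthonormal, the vector $Q^\top e_p$ performs GD on $\cL_p$ alone. We therefore \emph{fix $p$ for the rest of the paper}. All bounds are uniform in $p$.

\begin{definition}[Attention correlations \cite{hwcl}]
The feature-position correlations are $\Phi_{k,m}=e_p^\top Qv_{k,m}$, and the position-position correlations are $\Upsilon_q=e_p^\top Qe_q$.
\end{definition}

\paragraph{Area attention.} Consider an image from cluster $k$ and a mask containing $p$. Write $\E_k$ for the expectation conditional on these two events. Let $n=n(k)$ be the index of the \emph{target} area, the one containing $p$, and let $V_m=\cP_{k,m}\setminus\cM$ be the visible part of area $m$. The logits are
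\[
\ell_q=\Upsilon_q+z_m\Phi_{k,m}\quad(q\in V_m),\qquad \ell_q=\Upsilon_q\quad(q\in\cM).
\]
Define
\[
A_m=\sum_{q\in V_m}s_q,\qquad A=A_n,\qquad B=1-A,\qquad S=\sum_{m\ne n}z_m^2A_m^2 .
\]
Thus $A$ is the unmasked area attention $\mathbf{Attn}_{p\to\cP_{k,n}}$ of \cite{hwcl}. The features are orthonormal and $\sum_{m\ne n}A_m\le B$, so the loss of this sample is
\begin{equation}\label{eq:f}
f=\tfrac12\|F_p-X_p\|^2=\tfrac12\big(z_n^2B^2+S\big),\qquad \tfrac12L^2B^2\le f\le U^2B^2 .
\end{equation}

\paragraph{Updates.} We have $\cL_p=\frac\gamma K\sum_k\E_kf$, and the correlations are coordinates of $Q^\top e_p$ along orthonormal vectors. With $h=\gamma\eta/K$, $\alpha_m=-\partial f/\partial\Phi_{k,m}$ and $\beta_q=-\partial f/\partial\Upsilon_q$, GD reads
\begin{equation}\label{eq:gd}
\Phi^{(t+1)}_{k,m}=\Phi^{(t)}_{k,m}+h\,\E_k\alpha^{(t)}_m,\qquad
\Upsilon^{(t+1)}_q=\Upsilon^{(t)}_q+h\sum_{k\in[K]}\E_k\beta^{(t)}_q .
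\end{equation}
A superscript $(t)$ means evaluation at $Q^{(t)}$. The clusters interact only through $\Upsilon$. When $k$ is understood, we write $x_t=\Phi_{k,n}^{(t)}$ for the target correlation.

\paragraph{Typical masks.} If the whole target area is masked, then $A=0$ for every $Q$. As in the appendix of \cite{hwcl}, statements about an individual mask therefore exclude a rare event. We call a mask containing $p$ \emph{typical} for cluster $k$ if $|V_n|\ge\frac12(1-\gamma)(C_{k,n}-1)$. This has conditional probability $1-e^{-\Omega(P^{\kappa_s})}$; see \eqref{eq:delta}.

\section{Statements of Main Results}

We use the abbreviations
\[
N=P^{1-\kappa_s},\qquad \Lambda=\max\{2(U/L-1),1\},\qquad \lambda=\log(P/\epsilon),\qquad T_{\max}=\eta^{-1}\exp(P^{\kappa_s/2}).
\]
The information gap is $\Delta=(1-\kappa_s)-2(1-\kappa_c)$.

\subsection{MAE converges to area-wide attention}

\begin{theorem}[Training convergence]\label{thm:main}
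Let $0<\eta\le P^{\kappa_s}/\log P$ and $\exp(-P^{\kappa_s/3})\le\epsilon<1$, and let $\Delta$ be arbitrary. There are times
\[
T^\star=O\Big(\frac K\eta\Big(N^{\Lambda}+\frac1\epsilon\Big)\Big),\qquad
T^{\star\star}=O\Big(\frac K\eta\Big(N+\frac{N^{2(U/L-1)}}{\epsilon^{U/L}}\Big)\Big),
\]
both $o(T_{\max})$, such that the following hold for every patch $p$ and all $T^\star\le t\le T_{\max}$.
\begin{enumerate}
\item \emph{Loss:} $\cL_p(Q^{(t)})-\cL_p^\star\le\cL_p(Q^{(t)})\le\epsilon$.
\item \emph{Area-wide attention:} for every cluster $k$,
\begin{enumerate}[(a)]
\item $\E_k(1-A^{(t)})^2\le\epsilon$;
\item $(1-A^{(t)})^2=O(\epsilon/\pi(X))$ for every image $X$ and every typical mask, where $\pi(X)$ is the probability that a fresh image $X'$ from cluster $k$ has $z_n(X')\le z_n(X)+1/\lambda$;
\item $(1-A^{(t)})^2=O(\epsilon)$ for every image and every typical mask, once $t\ge T^{\star\star}$.
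\end{enumerate}
\end{enumerate}
\end{theorem}

The information gap plays no part in convergence. It decides only whether the global correlation moves along the way.

\begin{theorem}[Training phases]\label{thm:dyn}
Let $\eta=o(\log P)$, $\log(1/\epsilon)\le\polylog P$ and $t\le\poly(P/\epsilon)/\eta$. For every cluster $k$:
\begin{enumerate}[a.]
\item The target correlation $x_t$ is nondecreasing and $O(\log(P/\epsilon))$. All $\Upsilon_q^{(t)}$, and all $\Phi_{k,m}^{(t)}$ with $m\notin\{1,n\}$, are $o(1)$. In particular, a global target is learned in one phase.
\item If $n\ne1$ and $\Delta\le-\Omega(1)$, then also $\Phi_{k,1}^{(t)}=o(1)$, so there is again one phase.
\item If $n\ne1$ and $\Delta\ge\Omega(1)$, there are two phases. Let $T_1=\lceil N/(h\log P)\rceil$. For $t\le T_1$ we have $x_t=o(1)$, and for $t\ge T_1$,
\[
-\Big(\frac{\Delta}{2L}+o(1)\Big)\log P\ \le\ \Phi_{k,1}^{(t)}\ \le\ -\Big(\frac{\Delta}{2U}-o(1)\Big)\log P .
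\]
\end{enumerate}
\end{theorem}

Theorem 4.2 of \cite{hwcl} describes $\Phi_{k,1}$ informally as nearly unchanged in the second phase. We prove this in the sense of its Phase II induction hypotheses, which confine $\Phi_{k,1}$ to the window in (c) with small constants in place of $o(1)$.

\subsection{Comparison with the original statement}\label{sec:compare}

Theorem 4.1 of \cite{hwcl} assumes $\Delta\in[-0.5,-\Omega(1)]\cup[\Omega(1),1]$, $\log(1/\epsilon)\ll\polylog P$ and $\eta\ll\poly(P)$. It asserts $\cL_p-\cL_p^\star\le\epsilon$ and $(1-A)^2=O(\epsilon)$ after $O(T_0)$ iterations, where
\[
T_0=\frac{N^\Lambda\log P}{\eta}+\frac{\log(P/\epsilon)}{\eta\epsilon}.
\]
Three points need care.
\begin{itemize}
\item \emph{Clusters.} The gradient estimates of \cite{hwcl} omit the probability $1/K$ of drawing a given cluster, and its Section 5.4 takes $K=\Theta(1)$. We display the factor $K$.
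\item \emph{Images.} The attention bound is stated there without saying for which values of the latents it holds. We specify this in item 2.
\item \emph{Step size.} The induction in \cite[Appendix A.5.1]{hwcl} assumes $\eta\ll\log P$. Our range contains that one.
\end{itemize}

\begin{corollary}[The iteration bound of \cite{hwcl}]
Let $\eta\le P^{\kappa_s}/\log P$, $\log(1/\epsilon)\le\polylog P$, and $t=\lceil C_0T_0\rceil$ for a large enough constant $C_0$. If $K=O(\log P)$, items 1, 2(a) and 2(b) hold at time $t$. If $K=O(1)$, then $(1-A^{(t)})^2=O(\epsilon)$ for all typical masks and all images outside a set of probability at most $1/\lambda=o(1)$. No image is excluded if the law of $z_n$ has an atom of mass $\Omega(1/\lambda)$ at the bottom of its support, or density $\Omega(1)$ on an interval of constant length starting there. This covers constant and uniform latents.
\end{corollary}

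\begin{proof}
For $K=O(\log P)$ we have $T^\star=O(T_0)$ and $T_0=o(T_{\max})$. For $K=O(1)$, apply Theorem~\ref{thm:main} with accuracy $\epsilon/\lambda$, which still gives $T^\star=O(T_0)$. Item 2(b) then gives $O(\epsilon)$ whenever $\pi(X)=\Omega(1/\lambda)$. Since $\pi(X)$ is at least the distribution function of $z_n$ at $z_n(X)$, the event $\pi(X)<1/\lambda$ has probability at most $1/\lambda$. In the two special cases $\pi(X)=\Omega(1/\lambda)$ for every $X$.
\end{proof}

None of the three qualifications can be dropped. In the following examples $\cL_p^\star=o(1)$, by Theorem~\ref{thm:main} with $\eta=1$.

\begin{proposition}[Counterexamples to the unqualified statement]\label{prop:counter}\leavevmode
\begin{enumerate}[a.]
\item If $p$ lies in a local area of every cluster and $\eta\le P^{\kappa_s}/\log P$, then $\cL_p(Q^{(t)})=\Omega(1)$ for $t\le cKN/\eta$. So $O(T_0)$ iterations do not suffice when $K=\omega(\log P)$, $U/L\le3/2$ and $\epsilon$ is a small constant.
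\item Let $K=\eta=1$, $\epsilon=P^{-2}$ and $[L,U]=[1,2]$, and let $z_n$ have density $2(z-1)$. At any time $t=O(T_0)$, a set of images of positive probability has $(1-A^{(t)})^2\gtrsim\epsilon\sqrt{\log P}$ for all typical masks.
\item Fix $\nu\in(0,1/2)$. There is an instance with $K=1$, $\kappa_s=\Delta=1/2$ and constant latents on which GD with $\eta=P^{\kappa_s+\nu}$ has $\cL_p(Q^{(t)})=\Omega(1)$ for all $t\le\exp(cP^\nu)$.
\end{enumerate}
\end{proposition}

\section{Overview of the Proof Techniques}

\paragraph{A one-sided hypothesis is enough.} We maintain only that $|\Upsilon_q|\le1$ and that non-target correlations are \emph{at most} $1$. The softmax weight outside $V_n$ is then $O(P)$, and the masked patches alone contribute $\Omega(P)$. Hence $A/B\asymp|V_n|e^{z_nx_t}/P$, however far the global correlation has fallen. There is no need to locate $\Phi_{k,1}$ in a window, which is what the first phase in \cite{hwcl} does.

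\paragraph{Two telescoping sums control everything else.} The target correlation rises at a rate of order $AB^2$. When $n\neq1$, the global correlation falls at a rate of order at least $A_1^2$, up to a small error. Neither can travel much further than a logarithmic distance plus one step, because its gradient decays exponentially as it moves. This bounds the sums of $AB^2$ and $A_1^2$ over the whole of training. Every other gradient is a polynomially small multiple of these two quantities, so the hypothesis persists. We never compare the two quantities with each other, and so $\Delta$ does not appear.

\paragraph{The running time is an integral.} What remains is a recursion $x_{t+1}-x_t\gtrsim h\rho(x_t)$ with an explicit function $\rho$. The time to reach a level $y$ is $O(1+y+h^{-1}\int_0^y1/\rho)$.

\section{Related Work}

\paragraph{Training dynamics of softmax attention.} The model, the convergence theorem and the description of the phases are due to \cite{hwcl}, whose data model builds on \cite{jelassi}. Its method extends the analysis of in-context learning by Huang, Cheng and Liang \cite{hcl}. We take two things from these papers: the gradient formulas, which we rederive, and the idea of bounding the small gradients by the target and global ones. Estimates like those in Lemmas~\ref{lem:attn} and~\ref{lem:compare} appear in \cite{hwcl} under stage-specific hypotheses. Our contribution is to derive them from one one-sided hypothesis, and to close that hypothesis for all of training at once. We know of no other proof of the theorem. Recent convergence results in other models include a tight $1/t$ rate for position-only attention on Gaussian inputs \cite{zzgc} and geometric rates with preconditioning \cite{gsb}.

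\paragraph{Softmax policy gradient.} The identity $\alpha_n=2z_nAf$ below expresses the useful gradient as the loss times the weight on the correct choice. It plays the role of the non-uniform \L{}ojasiewicz inequality of Mei, Xiao, Szepesv\'ari and Schuurmans \cite{mei}. There too, the main task is to keep that weight from becoming small.

\paragraph{Theory of masked pretraining.} Other work asks what masked objectives recover, by relating them to contrastive learning \cite{zww} or by studying linear reconstruction in high dimension \cite{mbz}.

\section{Conclusion}

In the model of \cite{hwcl}, convergence of masked pretraining follows from one invariant and one scalar recursion, and the training phases can be read off afterwards. The proof uses the fact that each cluster has only one large area. With several large areas, a non-target correlation can initially rise at a constant rate, and we leave that case open.

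\appendix

\section{Proofs of the Main Theorems}

We use the notation of Section~\ref{sec:warm}. All masks contain $p$.

\subsection{Preliminaries}\label{app:pre}

\begin{lemma}[Gradients]\label{lem:grad}
For every image and mask,
\[
\beta_q=s_q\cdot
\begin{cases}
2f,& q\in V_n,\\
S-z_n^2AB-z_m^2A_m,& q\in V_m,\ m\ne n,\\
S-z_n^2AB,& q\in\cM,
\end{cases}
\]
and
\[
\alpha_n=2z_nAf,\qquad \alpha_m=z_mA_m\big(S-z_n^2AB-z_m^2A_m\big)\quad(m\ne n).
\]
In particular $|\beta_q|\lesssim s_q$, $|\alpha_m|\lesssim A_m$ and $\alpha_n\asymp AB^2$. Hence $x_t$ is nonnegative and nondecreasing.
\end{lemma}

\begin{proof}
We have $\partial A_m/\partial\ell_q=s_q(\mathbf 1\{q\in V_m\}-A_m)$. Differentiating \eqref{eq:f} gives the formula for $\beta_q=-\partial f/\partial\ell_q$. Then use $\alpha_m=z_m\sum_{q\in V_m}\beta_q$.
\end{proof}

Hoeffding's inequality \cite[Theorems 1 and 4]{hoeffding} says that the number $Y$ of marked items among $j$ draws without replacement from a finite population satisfies $\mathbb P(|Y-\E Y|\ge uj)\le2e^{-2ju^2}$ for $u>0$. Given $p\in\cM$, the variable $|V_n|$ has such a law, with $j=C_{k,n}-1$ and mean at least $(1-\gamma)j$. Take $u=(1-\gamma)/2$. In every cluster, the mask is atypical with probability at most
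\begin{equation}\label{eq:delta}
\delta=e^{-cP^{\kappa_s}},\qquad\text{and}\qquad \eta T_{\max}\,\delta\le 1/P .
\end{equation}

\subsection{The induction hypothesis and its proof}\label{app:ind}

\begin{hypothesis}
$|\Upsilon_q|\le1$ for all $q$, and $\Phi_{k,m}\le1$ for all $k$ and all $m\ne n(k)$.
\end{hypothesis}

\begin{lemma}[Attention scores]\label{lem:attn}
Under \emph{(H)}, for every image, mask and area $m$,
\begin{equation}\label{eq:odds}
\frac{A_m}{B}\asymp\frac{|V_m|}{P}\,e^{z_m\Phi_{k,m}} .
\end{equation}
Moreover $s_q\lesssim A/|V_n|$ for $q\in V_n$, $s_q\lesssim B/P$ for $q\notin V_n$, and $1-A_m\gtrsim1$ for $m\ne n$.
\end{lemma}

\begin{proof}
Let $W=\sum_{q\notin V_n}e^{\ell_q}$, so that $s_q=Be^{\ell_q}/W$ for every $q$. Each term of $W$ is at most $e^{1+U}$, and each of its $\gamma P$ masked terms is at least $e^{-1}$. Thus $W\asymp P$. Since $e^{\ell_q}\asymp e^{z_m\Phi_{k,m}}$ on $V_m$, this gives \eqref{eq:odds} and both bounds on $s_q$. For $m\neq n$, the set $V_m$ contains no masked patch, so $A_m\le A_m/B\le1-\gamma P/(eW)\le1-c$.
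\end{proof}

Let $\Gamma=A_1$ if $n\ne1$, and $\Gamma=0$ if $n=1$. This is the attention wrongly paid to the global area.

\begin{lemma}[Gradient bounds]\label{lem:compare}
At an iterate satisfying \emph{(H)}, for every image and every typical mask,
\begin{align}
|\beta_q|&\lesssim P^{-\kappa_s}AB^2 &&\text{for all }q,\label{eq:beta}\\
|\alpha_m|&\lesssim(\Gamma^2+AB^2)/N &&\text{for }m\notin\{1,n\},\label{eq:local}\\
\alpha_1&\le-c\,\Gamma^2+CAB^2/N &&\text{if }n\ne1.\label{eq:global}
\end{align}
\end{lemma}

\begin{proof}
Since $x_t\ge0$ and $|V_n|\gtrsim P^{\kappa_s}$, \eqref{eq:odds} gives $A/B\gtrsim1/N$, and hence $A\gtrsim1/N$. For $m\notin\{1,n\}$ it gives $A_m\lesssim B/N\lesssim AB$. Write $S=z_1^2\Gamma^2+S'$. As $\sum_{m\ne n}A_m\le B$,
\begin{equation}\label{eq:Sprime}
S'=\sum_{m\notin\{1,n\}}z_m^2A_m^2\lesssim B^2/N\lesssim AB^2 .
\end{equation}
We substitute these bounds into Lemma~\ref{lem:grad}. For $q\in V_n$ we get $|\beta_q|\lesssim AB^2/|V_n|$. For $q\notin V_n$ we get $|\beta_q|\lesssim s_qB\lesssim B^2/P\lesssim(N/P)AB^2$. This proves \eqref{eq:beta}. For $m\notin\{1,n\}$ we get $|\alpha_m|\lesssim(B/N)(\Gamma^2+AB)$, which proves \eqref{eq:local}. Finally, if $n\ne1$, then $1-\Gamma\gtrsim1$ gives
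\begin{equation}\label{eq:alpha1}
\alpha_1=z_1\Gamma\big(S'-z_n^2AB-z_1^2\Gamma(1-\Gamma)\big)\le U\Gamma S'-2c\,\Gamma^2\le-c\,\Gamma^2+\frac{U^2}{4c}(S')^2 ,
\end{equation}
and $(S')^2\lesssim AB^2/N$ by \eqref{eq:Sprime}.
\end{proof}

\begin{proposition}[The hypothesis persists]\label{prop:ind}
Let $\eta\le P^{\kappa_s}/\log P$ and $R_t=h+\log(P+\eta t)$. Then \emph{(H)} holds at every $t\le T_{\max}$. For these $t$ and every cluster $k$,
\begin{gather}
x_t\lesssim R_t,\qquad h\sum_{\tau<t}\E_k\big[AB^2+\Gamma^2\big]^{(\tau)}\lesssim R_t,\label{eq:sums}\\
|\Upsilon_q^{(t)}|\lesssim KR_t/P^{\kappa_s},\qquad |\Phi_{k,m}^{(t)}|\lesssim R_t/N\quad(m\notin\{1,n\}),\label{eq:small}\\
\Phi_{k,1}^{(t)}-\Phi_{k,1}^{(\tau)}\le CR_t/N\quad(n\ne1,\ 0\le\tau\le t).\label{eq:norise}
\end{gather}
\end{proposition}

\begin{proof}
Everything holds at $t=0$. Let $1\le t\le T_{\max}$ and assume (H) at all earlier times. Nothing else is assumed about those times, so the constants below do not grow with $t$.

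\emph{Step 1: two coordinates cannot travel far.} Let $y_\tau$ be either $x_\tau$ or, when $n\ne1$, $-\Phi_{k,1}^{(\tau)}$. Every increment of $y$ is at most $Ch$. If $\tau<t$ and $y_\tau\ge0$, the increment is also at most $ChPe^{-Ly_\tau}$. Indeed, in the first case either $V_n$ is empty and $\alpha_n=0$, or $\alpha_n\lesssim B\lesssim Pe^{-Ly_\tau}$ by \eqref{eq:odds}. In the second case $|\alpha_1|\lesssim A_1\lesssim e^{-Ly_\tau}$. So above the level $b=\frac2L\log(P+\eta t)$, every increment is at most $C/t$. Counting from the last time $\tau\le t$ with $y_\tau\le b$, we get
\[
y_t\le b+Ch+C\lesssim R_t .
\]

\emph{Step 2: two sums telescope.} Since $\alpha_n\asymp AB^2$,
\[
h\sum_{\tau<t}\E_k[AB^2]^{(\tau)}\asymp x_t\lesssim R_t .
\]
All quantities in Lemma~\ref{lem:compare} are $O(1)$ for every mask. Its inequalities therefore hold in expectation with an additive error $O(\delta)$. By \eqref{eq:delta}, these errors contribute $O(1/P)$ to any coordinate in \eqref{eq:gd} over all steps, and this is absorbed in the bounds below. For $n\ne1$, summing \eqref{eq:global} and using Step 1 gives
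\[
c\,h\sum_{\tau<t}\E_k[\Gamma^2]^{(\tau)}\le-\Phi_{k,1}^{(t)}+CR_t/N\lesssim R_t .
\]
This proves \eqref{eq:sums} for every cluster.

\emph{Step 3: the other coordinates stay small.} By \eqref{eq:sums}, summing \eqref{eq:beta} over times and clusters, and \eqref{eq:local} over times, gives \eqref{eq:small}. Summing \eqref{eq:global} from $\tau$ to $t-1$ and dropping its negative term gives \eqref{eq:norise}. Now
\[
KR_t\le\eta+O(KP^{\kappa_s/2})=o(P^{\kappa_s})\qquad\text{and}\qquad N\ge P^{\kappa_s}.
\]
So the right sides of \eqref{eq:small} and \eqref{eq:norise} are $o(1)$. With $\tau=0$ in \eqref{eq:norise}, this gives (H) at time $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a cluster $k$. Put $r=P/C_{k,n}$, so that $1\le r\lesssim N$ for both global and local targets. Define
\[
w(y)=\frac{e^{z_ny}}{r},\qquad \rho(y)=\E_k\frac{w(y)}{(1+w(y))^3},\qquad G(y)=\E_k\,w(y)^{-2}.
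\]

\paragraph{The scalar recursion.} Let $t\le T_{\max}$. On typical masks, Proposition~\ref{prop:ind} and \eqref{eq:odds} give $A/B\asymp w$ with $w=w(x_t)$. Therefore
\begin{equation}\label{eq:B}
B\asymp\frac1{1+w},\qquad AB^2\asymp\frac{w}{(1+w)^3}.
\end{equation}
The mask is independent of the image and $\alpha_n\ge0$ always, so
\begin{equation}\label{eq:rec}
h\rho(x_t)\lesssim x_{t+1}-x_t\lesssim h\big(\rho(x_t)+\delta\big).
\end{equation}
The logarithmic derivative of $w/(1+w)^3$ in $y$ lies in $[-2U,U]$. Thus $\rho$ varies by a bounded factor on any interval $I$ of length at most $1$. By \eqref{eq:rec}, the nondecreasing sequence $x_t$ spends at most $1+Ch^{-1}\int_I1/\rho$ iterations in $I$. Splitting $[0,y)$ into $\lceil y\rceil$ such intervals gives
\begin{equation}\label{eq:count}
\#\{t\le T_{\max}:x_t<y\}\lesssim1+y+\frac1h\int_0^y\frac{du}{\rho(u)} .
\end{equation}
We will use this with $y\lesssim\lambda$. The term $1+y$ is then harmless, since $\eta\le N/\log P$ implies
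\begin{equation}\label{eq:lambda}
\lambda=\log(P\eta)+\log\frac1{\eta\epsilon}\le2\log P+\frac1{\eta\epsilon}\le\frac1\eta\Big(2N+\frac1\epsilon\Big).
\end{equation}

\paragraph{The integral.} For $u\ge0$, every image has $(1+w)^3/w\le4(w^{-1}+w^2)\le4(re^{-Lu}+r^{-2}e^{2Uu})$, where $w=w(u)$. The same bound holds for $1/\rho(u)$, so
\begin{equation}\label{eq:int}
\int_0^y\frac{du}{\rho(u)}\lesssim r+r^{-2}e^{2Uy}\qquad(y\ge0).
\end{equation}
At $y_0=\frac1L\log r$, the right side is $r+r^{2(U/L-1)}\lesssim N^\Lambda$.

Let $y_\star$ be the least $y\ge y_0$ with $G(y)\le c_0\epsilon$, where $c_0\in(0,1)$ is a constant chosen below. We have $G(y_0)\le1$ and $G(y+u)\le e^{-2Lu}G(y)$ for $u\ge0$, so $y_\star\lesssim\lambda$. If $y_\star>y_0$, then $G(y_\star)=c_0\epsilon$. In that case, for $u\in[y_0,y_\star]$ we have $w(u)\ge1$, and hence
\[
\rho(u)\ge\tfrac18G(u)\ge\tfrac18c_0\epsilon\,e^{2L(y_\star-u)} .
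\]
In either case $\int_0^{y_\star}1/\rho\lesssim N^\Lambda+1/\epsilon$. By \eqref{eq:count} and \eqref{eq:lambda}, there is $T^\star\lesssim\frac K\eta(N^\Lambda+1/\epsilon)$, the same for all $p$ and $k$, such that $x_t\ge y_\star$ for $T^\star\le t\le T_{\max}$.

\paragraph{Items 1 and 2(a).} For these $t$, \eqref{eq:B} gives $B^2\lesssim w(y_\star)^{-2}$ on typical masks. Hence $\E_kB^2\le Cc_0\epsilon+\delta$, with $C$ independent of $c_0$. Since $\delta=o(\epsilon)$, a small $c_0$ gives $\max\{1,U^2\}\,\E_kB^2\le\epsilon$. This proves 2(a), and by \eqref{eq:f} also $\cL_p=\frac\gamma K\sum_k\E_kf\le\epsilon$.

\paragraph{Item 2(b).} For a given image $X$, the bound $y_\star\lesssim\lambda$ yields
\[
\epsilon\ge G(y_\star)\ge\pi(X)\,r^2e^{-2(z_n(X)+1/\lambda)y_\star}\gtrsim\pi(X)\,w(y_\star)^{-2}\gtrsim\pi(X)B^2 .
\]

\paragraph{Item 2(c).} At $y=\frac1L\log(r/\sqrt\epsilon)\lesssim\lambda$, every image has $w(y)^{-2}\le\epsilon$. The right side of \eqref{eq:int} is $r+r^{2(U/L-1)}\epsilon^{-U/L}$. By \eqref{eq:count} and \eqref{eq:lambda}, $x_t$ reaches this level by time $T^{\star\star}$, and \eqref{eq:B} gives the claim. Finally, $\log(1/\epsilon)\le P^{\kappa_s/3}$ makes both $T^\star$ and $T^{\star\star}$ equal to $o(T_{\max})$. \qed

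\subsection{Proof of Theorem~\ref{thm:dyn}}

In the stated range, $t\le T_{\max}$ and $R_t=O(\lambda)\le\polylog P$. Part (a) follows from Lemma~\ref{lem:grad} and Proposition~\ref{prop:ind}.

Let $n\ne1$ and $\xi=P^{\Delta/2}e^{L\Phi_{k,1}}$. Since $P^{\Delta}=NP^{2(\kappa_c-1)}$ and $\Phi_{k,1}\le1$, \eqref{eq:odds} gives $\Gamma\lesssim B\xi/\sqrt N$. On typical masks, \eqref{eq:Sprime} and the equality in \eqref{eq:alpha1} then give
\begin{equation}\label{eq:xi}
|\alpha_1|\lesssim\Gamma^2+\Gamma AB\lesssim(\xi^2+\xi/\sqrt N)AB^2\lesssim(\xi^2+1/N)AB^2 .
\end{equation}
If $\Delta\le-\Omega(1)$, then $\xi^2\lesssim P^{-\Omega(1)}$, and summing with \eqref{eq:sums} and \eqref{eq:delta} proves (b).

Now let $\Delta\ge\Omega(1)$. The iterations with $\Phi_{k,1}\le-(\Delta\log P+\sqrt{\log P})/(2L)$ have $\xi^2\le e^{-\sqrt{\log P}}$. By \eqref{eq:xi} and \eqref{eq:sums}, together they move $\Phi_{k,1}$ by $o(1)$. Any single step moves it by $O(h)=o(\log P)$. This proves the lower bound in (c).

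As long as $x_t\le1$, \eqref{eq:odds} gives $\alpha_n\lesssim A\lesssim1/N$ for every mask. By induction on $t$,
\begin{equation}\label{eq:slow}
x_t\le Cht/N\le1\quad\text{and}\quad A^{(t)}\lesssim1/N\qquad\text{for }t\le cN/h .
\end{equation}
This holds for any local target, any $\Delta$ and any $\eta\le P^{\kappa_s}/\log P$. In particular $x_t=o(1)$ and $B\gtrsim1$ for $t\le T_1$. For those $t$, \eqref{eq:odds} and $\E_k|V_1|\gtrsim P^{\kappa_c}$ give
\[
\E_k\Gamma^2\ge(\E_k\Gamma)^2\gtrsim P^\Delta e^{2U\Phi_{k,1}}/N .
\]
By \eqref{eq:sums}, some $\tau<T_1$ has $\E_k[\Gamma^2]^{(\tau)}\lesssim R_{T_1}/(hT_1)\lesssim(\log P)^2/N$. Thus $\Phi_{k,1}^{(\tau)}\le-\frac{\Delta}{2U}\log P+O(\log\log P)$. By \eqref{eq:norise}, later values exceed this one by at most $o(1)$. This proves the upper bound in (c). \qed

\section{Proof of Proposition~\ref{prop:counter}}

These examples are not used in the proofs above.

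\paragraph{(a) Many clusters.} By \eqref{eq:slow}, $B\ge1/2$ in every cluster for $t\le cN/h$. Now use \eqref{eq:f} and $h=\gamma\eta/K$.

\paragraph{(b) Rare small latents.} Here $T_0=O(\epsilon^{-1}\log P)$. Define $y$ by $r^2e^{-2y}=\epsilon\sqrt{\log P}$, so that $y\asymp\log P$. For $u$ within a constant distance of $y$,
\[
\rho(u)\le G(u)=r^2\int_1^22(z-1)e^{-2zu}\,dz\le\frac{r^2e^{-2u}}{2u^2}\lesssim\epsilon(\log P)^{-3/2}.
\]
The steps of $x_t$ are $O(1)$, so before reaching $y$ it must visit $[y-C,y-1]$. By \eqref{eq:rec}, it then needs $\Omega(\epsilon^{-1}(\log P)^{3/2})$ more steps. Hence $x_t<y$ at any time $t=O(T_0)$. For images with $z_n\le1+1/y$, \eqref{eq:B} gives $B^2\gtrsim r^2e^{-2y}=\epsilon\sqrt{\log P}$.

\paragraph{(c) A large step.} Take $K=1$, $\gamma=1/2$, all latents equal to $1$, and $\sqrt P$ an even integer. Let area $1$ have $P/2$ patches, area $2$ have $34\sqrt P$, and every other area have $\sqrt P$. Choose $p$ with $n\notin\{1,2\}$.

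At $Q=0$ we have $A_m=|V_m|/P\le C_{1,m}/P$ and $\E_1A_m=(\frac12+o(1))C_{1,m}/P$. By Hoeffding's inequality, $A_1\to1/4$ and $S\to1/16$ in probability. Put $a=h/(32\sqrt P)=P^\nu/64$. Lemma~\ref{lem:grad} gives, after one step,
\[
\Phi_{1,2}=(34+o(1))a,\qquad\Phi_{1,n}=(17+o(1))a,\qquad\Phi_{1,1}<0 .
\]
The remaining $\Phi_{1,m}$ equal $(1+o(1))a$, and $|\Upsilon_q|\lesssim h/P=o(1)$.

Suppose all correlations are within $1$ of these values. Whenever $V_2\ne\emptyset$, we then have $1-A_2\le Pe^{-16a}$. Lemma~\ref{lem:grad} gives $\sum_q|\beta_q|\lesssim1-A_2$, because $|\beta_q|\lesssim s_q$ outside $V_2$ and $|S-AB-A_2|\lesssim1-A_2$. Also $|\alpha_m|\le\sum_q|\beta_q|$. The event $V_2=\emptyset$ has probability at most $2^{-34\sqrt P}$. So one step changes each correlation by at most $e^{-\Omega(P^\nu)}$, and the supposition remains true for $\exp(cP^\nu)$ steps. Throughout that time $A\le1-A_2=o(1)$ with probability $1-o(1)$. At $t=0$ we also have $A=o(1)$. By \eqref{eq:f}, $\cL_p=\Omega(1)$ at all these times. \qed

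\end{document}
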